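\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}

\title{\bf Testing Dynamic Quantile Treatment Effects:\\
The Detection Boundary and a Design That Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridesharing platforms compare two policies by switching between them within
each day, because the effects of interest are small relative to day-to-day
variation. Li, Shi, Lu, Li and Zhu (2023) asked how to test the quantile
treatment effect (QTE) on the daily cumulative outcome when the horizon is long
and the signal is weak. They treated a conditional version under a linear model
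with a common rank variable. We solve the unconditional problem without an
outcome model. For a design that mixes switchback days with days run under a
single policy, we construct a sign test that is valid in finite samples,
assuming only i.i.d.\ days and a bound on carryover. We determine the smallest
QTE it detects and prove that no test, under any adaptive design, improves on
this by more than a constant factor. With $n$ days of $m\lesssim n$ intervals,
short carryover and weak effects, the boundary for the daily average is
$n^{-1/2}m^{-1/4}$. Neither standard design attains it. Randomizing whole days
requires an effect of order $n^{-1/2}$, and running a balanced switchback on
every day requires an effect of order at least $(m\log n)^{-1/2}$. In a Gaussian
benchmark without carryover, a smoothed test that uses switchbacks on half of
the days is within $3.2\%$, in effect size, of a power bound that holds even
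under rank invariance. The boundary extends to spatiotemporal experiments.
\end{abstract}

\section{Introduction}

Technology companies rely on online experiments to decide whether a new policy
should replace an old one. On a ridesharing platform a dispatch policy acts on a
whole city, so the policies are compared over time. The usual choice is a
switchback design, which changes the policy many times a day. Both policies
then face the same weather and the same level of demand, and most day-to-day
variation cancels from the estimate of the average treatment effect (ATE).

We ask how much of this advantage survives when the target is a quantile of the
daily cumulative outcome, such as drivers' total income on a bad day. The
question comes from \citet{li2023}. They define this dynamic QTE and identify
efficient inference for it, with long horizons and weak signals, as their first
challenge. They then replace it by a conditional QTE. That quantity adds up over
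time if all outcomes of a day increase in one rank variable, and they test it
under linear varying coefficient models. The unconditional problem was left
open.

There are two obstacles. First, a switchback day never reveals the cumulative
outcome under either policy. It reveals noisy proxies, and noise that averages
out of a mean distorts a quantile. Reweighting whole trajectories removes the
distortion at a cost exponential in the horizon. Second, a day run under one
policy reveals the cumulative outcome exactly, but comparing such days brings
back the variation that the switchback was meant to remove.

\subsection{Related work}

The design of switchback experiments has been studied mainly for average
effects \citep{bojinov2023,huwager2022,guo2026,hu2026}. The closest design
comparison is that of \citet{wen2025}, who determine when switchbacks estimate
the ATE better than alternating whole days. \citet{liu2026} give a finite-sample
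test of the hypothesis that the total effect vanishes in every period, and
asymptotic tests for average effects. Our null hypothesis restricts only one
quantile of a sum.

Quantiles of cumulative rewards have been studied by inverse probability
weighting \citep{wang2018} and within Markov decision processes
\citep{cheng2026}. Recent design-based work concerns quantiles of unit-level
outcomes under interference \citep{wang2026} and quantiles of individual effects
\citep{du2026}. We know of no earlier optimal design or minimax boundary for
the dynamic QTE.

Several ingredients below are known. Correcting the distribution of a proxy on
a validation sample is the idea of prediction-powered inference
\citep{angelopoulos2023}. The corresponding telescoping of indicators appears in
multilevel Monte Carlo, where a correction based on $m$ inner samples has
variance of order $m^{-1/2}$ \citep{giles2019}. Designs that mix cluster-level
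and unit-level randomization are used to study interference
\citep{saveski2017,baird2018}. We also use the test of \citet{mcnemar1947}, the
device of \citet{berger1994} for a nuisance parameter, and exposure weights
\citep{aronow2017}. The lower bounds use the mixture method
\citep{ingster2003} and oscillating perturbations as in deconvolution
\citep{fan1991}. See \citet{jochmans2018} for bias corrections from noisy draws
under smoothness assumptions.

\subsection{Contributions}

First, we give a design and a test for the unconditional dynamic QTE that are
valid at every sample size. Validity requires no Markov property, linearity,
rank invariance, moments or density.

Second, we find the detection boundary over all tests and all adaptive designs.
The upper and lower bounds match, logarithmic factors included, for every
relation between the horizon and the number of days. We also prove that both
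standard designs miss it. For a balanced switchback, the detectable effect
decreases at most logarithmically in the number of days.

Third, we nearly determine the constant. In a local limit, no design that fixes
each day's schedule in advance has variance constant below $4$, and an explicit
design and test achieve $4.26$.

\subsection{Organization of the paper}

Section~\ref{sec:problem} describes the problem. Section~\ref{sec:temporal}
presents the design and the test, and Section~\ref{sec:st} extends them to
several regions. Section~\ref{sec:theory} states the main results, and
Section~\ref{sec:disc} discusses their scope. The appendices contain the
regularity assumptions and all proofs.

\section{Problem Description}\label{sec:problem}

The experiment lasts $n$ days, each with $m$ intervals. Let $Y_t^*(\bar a_t)$ be
the potential outcome in interval $t$ under the history
$\bar a_t=(a_1,\dots,a_t)\in\{0,1\}^t$, where $1$ denotes the new policy. The
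collections of potential outcomes are i.i.d.\ across days with law $P$.
Dependence within a day is unrestricted.

A \emph{design} chooses the policy $A_{i,t}$ for interval $t$ of day $i$ as a
function of all earlier observations and an independent random seed. The
observed outcome is $Y_{i,t}^*(\bar A_{i,t})$. A test may use the data and the
seed. We omit state variables: our tests do not need them, and they can be taken
constant in the lower bounds.

Measure outcomes in units of their day-to-day spread. Two parameters then govern
the problem. The first, $\sigma$, is the error with which a random part of a day
estimates that day's average. It is typically of order $m^{-1/2}$. The second,
$\delta$, is the variation of the daily effect from one day to another. It is
small when the signal is weak. We take $0<\sigma\le1/2$ and $0\le\delta\le1/2$;
Appendix~\ref{app:asmp} gives the general definitions. The simplest example,
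which we call the \emph{benchmark}, is
\begin{equation}\label{eq:bench}
Y_t^*(\bar a_t)=X+\theta a_t+\delta(a_t-\tfrac12)\zeta+\varepsilon_t .
\end{equation}
Here $X\sim N(0,1-\sigma^2-\delta^2/4)$, $\zeta\sim N(0,1)$ and
$\varepsilon_t\sim N(0,m\sigma^2)$ are all independent. The daily average is
$N(0,1)$ under the old policy and $N(\theta,1)$ under the new one.

We address three questions.
\begin{itemize}
\item[(Q1)] Can the dynamic QTE be tested without an outcome model while still
cancelling day-to-day variation?
\item[(Q2)] What is the smallest QTE that any design and test can detect?
\item[(Q3)] Do the designs in current use attain this limit?
\end{itemize}

\section{Testing QTE in temporal dependent experiments}\label{sec:temporal}

This section answers (Q1). We state the hypotheses, introduce the design and
then give the test.

\subsection{QTE, test hypotheses and assumptions}

For $a\in\{0,1\}$ let $G_a=m^{-1}\sum_{t=1}^mY_t^*(a\bm 1_t)$ be the daily
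average when policy $a$ is used all day. Let $F_a$ be its distribution function.
Fix $\tau\in(0,1)$ and set
\[
q_a=\inf\{x:F_a(x)\ge\tau\},\qquad \theta=q_1-q_0 .
\]
Then $m\theta$ is the unconditional QTE of \citet[Section 3.1]{li2023}. We test
\begin{equation}\label{eq:hyp}
H_0:\theta\le0\quad\text{versus}\quad H_1:\theta>0 .
\end{equation}
The only restriction on $P$ is a bound on carryover.

\begin{asmp}\label{a:memory}
For a known integer $\ell\ge1$ and a known $\eta\ge0$, we have
$|Y_t^*(\bar a_t)-Y_t^*(a\bm1_t)|\le\eta$ almost surely whenever the last
$\min(\ell,t)$ entries of $\bar a_t$ all equal $a$.
\end{asmp}

Finite carryover is the case $\eta=0$. Under the linear model and the stability
assumption of \citet{li2023}, $\eta$ decreases geometrically in $\ell$, so that
$\ell=O(\log n)$ gives $\eta\le n^{-2}$. We take $m=N\ell$ for an integer
$N\ge3$. A test has \emph{level $\alpha$} if it rejects with probability at most
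$\alpha$ under every $P$ that satisfies Assumption~\ref{a:memory} and $H_0$.

\subsection{The mixed design}\label{sec:design}

Divide the day into $N$ blocks of $\ell$ intervals. Let $\bar Y_v(a)$ be the
average of $Y_t^*(a\bm1_t)$ over block $v$, and let
$\mathcal N_v=\{v-1,v\}\cap\{1,\dots,N\}$. For a schedule $B\in\{0,1\}^N$ define
\[
W_v^a=2^{|\mathcal N_v|}\,\ind\{B_u=a\text{ for all }u\in\mathcal N_v\},\qquad
\mathcal B=\Big\{B:\ \sum_vW_v^a\ge N/2\text{ for }a=0,1\Big\}.
\]
The set $\mathcal B$ contains the schedule that treats exactly the first
$\lfloor N/2\rfloor$ blocks, so it is nonempty.

The \emph{mixed design} draws three independent quantities afresh for each day.
The first is a type, which is control, treated or switchback with probability
$1/3$ each. The second is a schedule $B$, uniform on $\mathcal B$. The third is
$\xi$, uniform on $[-1,1]$. A control day uses the old policy throughout, a
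treated day uses the new one, and a switchback day follows $B$. Define proxies
for $G_0$ and $G_1$ by
\begin{equation}\label{eq:H}
H_a=\frac{\sum_vW_v^a\,\bar Y_v(a)}{\sum_vW_v^a}+\sqrt\eta\,\xi .
\end{equation}
On a switchback day, substituting the observed block averages in \eqref{eq:H}
gives $\widetilde H_0$ and $\widetilde H_1$, and
$|\widetilde H_a-H_a|\le\eta$ by Assumption~\ref{a:memory}. On a day run under
policy $a$ we observe $G_a$. We also observe $H_a$, by applying the unused
schedule $B$ to that day's data.

Each type of day therefore shows both ends of one link of the chain
\[
G_0\ \longrightarrow\ H_0\ \longrightarrow\ H_1\ \longrightarrow\ G_1 .
\]
We record whether this link crosses a level $x$ upwards or downwards:
\begin{equation}\label{eq:D}
D(x)=\begin{cases}
\ind\{H_0\ge x\}-\ind\{G_0\ge x\}&\text{on a control day},\\
\ind\{\widetilde H_1-\eta>x\}-\ind\{\widetilde H_0+\eta\ge x\}
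&\text{on a switchback day},\\
\ind\{G_1>x\}-\ind\{H_1>x\}&\text{on a treated day}.
\end{cases}
\end{equation}

\begin{prop}\label{prop:tele}
Under Assumption~\ref{a:memory}, for every $x$,
\[
-2\sqrt\eta\ \le\ 3\,\E D(x)-\{\prob(G_1>x)-\prob(G_0\ge x)\}\ \le\ 0 .
\]
In particular, $H_0$ implies $\prob\{D(q_0)=1\}\le\prob\{D(q_0)=-1\}$.
\end{prop}

The distortion caused by the proxies cancels, whatever their distribution.
Day-to-day variation largely cancels too, because both ends of a link come from
the same day. A short link crosses $x$ only on the few days whose outcome is
close to $x$.

\subsection{Inference procedures}\label{sec:test}

Let $\widehat F_0$ be the empirical distribution function of $G_0$ over the
$n_c$ control days, and let
\[
I(u)=\{x:\ \widehat F_0(x)\ge\tau-u,\ \ \widehat F_0(x-)\le\tau+u\},
\]
with $I(u)=\mathbb R$ if $n_c=0$. The \emph{crossing test} has four steps.
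\begin{itemize}
\item Step 1. Compute $I=I(u)$ with $u=\{\log(4/\alpha)/(2n_c)\}^{1/2}$.
\item Step 2. For $x\in I$, count the days $n_+(x)$ with $D_i(x)=1$ and the
days $n_-(x)$ with $D_i(x)=-1$.
\item Step 3. Let $p(x)$ be the probability that $n_+(x)+n_-(x)$ fair coins
show at least $n_+(x)$ heads.
\item Step 4. Reject $H_0$ if $p(x)\le\alpha/2$ for every $x\in I$.
\end{itemize}
The counts change at no more than $2n$ points, so one sort suffices to carry out
these steps. The test does not use $\sigma$ or $\delta$. Subtracting $\theta_0$
from $G_1$, $H_1$ and $\widetilde H_1$ gives a test of $\theta\le\theta_0$, and
inversion gives a confidence bound.

To study constants we also use a \emph{smoothed test}, for the case $\ell=1$,
$\eta=0$ and $m$ even. Each day is now a switchback day with probability $1/2$,
and a control or treated day with probability $1/4$ each. The schedule $B$ is
uniform among those with $m/2$ ones. The proxy $H_a$ is the average of
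$Y_t^*(a\bm1_t)$ over $\{t:B_t=a\}$ plus $h\xi$, where $\xi\sim N(0,1)$ and
$h>0$ is a bandwidth. Define $D(x)$ by \eqref{eq:D}, with $\widetilde H_a=H_a$.
On a switchback day let $T(x)$ be the average of $2D(x)$ over $\xi$. On the
other days let $T(x)$ be the average of $4D(x)$ over $\xi$ and $B$. With
$z_\alpha$ the upper $\alpha$ normal quantile and $u_n$ a radius, reject $H_0$
if
\begin{equation}\label{eq:smooth}
\sum_{i=1}^nT_i(x)>z_\alpha\Big\{\sum_{i=1}^nT_i(x)^2+\log n\Big\}^{1/2}
\qquad\text{for every }x\in I(u_n).
\end{equation}

\section{Extension to spatiotemporal dependent experiments}\label{sec:st}

Suppose that the city has $r$ regions and a symmetric neighbour relation, with
at most $d_0$ neighbours per region. Now $G_a$ is the average over all intervals
and regions when policy $a$ is used everywhere. Assumption~\ref{a:memory} is
read as follows: a region's outcome is within $\eta$ of its value under the
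global policy $a$ whenever the region and its neighbours have received $a$ in
the last $\min(\ell,t)$ intervals.

Replace blocks by cells $v=(k,\iota)$, where $k$ is a block and $\iota$ a
region. We keep $m/\ell\ge3$, and there are now $N=mr/\ell$ cells. Let
$\mathcal N_v$ consist of the cells in blocks $k-1$ and $k$ whose region is
$\iota$ or a neighbour of $\iota$. The set $\mathcal B$ is still nonempty, since
it contains the schedule that treats every region in exactly the first
$\lfloor m/(2\ell)\rfloor$ blocks. The mixed design and the crossing test are
otherwise unchanged. The benchmark is \eqref{eq:bench} with $t$ running over the
$mr$ pairs of an interval and a region, and with noise variance $mr\sigma^2$.

\section{Theoretical Properties}\label{sec:theory}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution
function, and put $q=\Phi^{-1}(\tau)$. Fix $L\ge1/\varphi(|q|+1)$. Let
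$\mathcal A(\sigma,\delta)$ be the class of laws satisfying
Assumption~\ref{a:memory} and Assumptions~\ref{a:dens}--\ref{a:weak} of
Appendix~\ref{app:asmp} with this $L$. The class allows heavy tails and
contains the benchmark. It enters only the statements about power. Define
\begin{equation}\label{eq:rho}
w=\sigma+\delta,\qquad
\Lambda=\log\Big(e+\frac{\sqrt n}{1+nw}\Big),\qquad
\rho_n=\sqrt{\frac{w\Lambda}{n}}+\frac{\Lambda}{n}.
\end{equation}

Firstly, we answer (Q2).

\begin{thm}\label{thm:main}
Let $\alpha,\beta,\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] Under the mixed design, the crossing test has level $\alpha$ for
every $n$.
\item[(ii)] There are $K$ and $n_0$, depending only on $(\tau,L,\alpha,\beta)$,
with the following property. If $n\ge n_0$ and $\eta\le n^{-2}$, the crossing
test has power at least $1-\beta$ at every $P\in\mathcal A(\sigma,\delta)$ with
$\theta\ge K\rho_n$.
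\item[(iii)] There is $c>0$, depending only on $(\tau,\gamma)$, with the
following property. Under any design, any test of level $\alpha$ has power at
most $\alpha+\gamma$ at the benchmark \eqref{eq:bench} whenever
$0<\theta\le c\rho_n$.
\end{itemize}
\end{thm}

Thus $\rho_n$ is the minimax detection boundary over all designs and tests, and
one procedure attains it for all $\sigma$ and $\delta$ at once. Suppose that
$\sigma\asymp m^{-1/2}$ and $\delta\lesssim\sigma$. For $m\lesssim n$ we obtain
\[
\rho_n\asymp n^{-1/2}m^{-1/4}.
\]
This is the geometric mean of $n^{-1/2}$, the rate for comparing whole days, and
$(nm)^{-1/2}$, the rate at which a switchback estimates the ATE in the
benchmark. A longer horizon therefore helps, with half the exponent that it has
for the mean. When $m\gg n$, the position of the quantile is uncertain on a
scale larger than $w$, and the factor $\Lambda$ is the price. For very long
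horizons the boundary levels off at $(\log n)/n$.

Secondly, we answer (Q3).

\begin{thm}\label{thm:standard}
Consider any test of level $\alpha$, and the benchmark with $\delta=0$ and
$\theta>0$.
\begin{itemize}
\item[(i)] If the design keeps the policy constant within each day, the power is
at most $\alpha+\theta\sqrt n/2$.
\item[(ii)] Suppose that the design uses the old policy in at least $\lambda m$
intervals of every day, where $0<\lambda\le1$. There are $c>0$ and $n_0$,
depending only on $\tau$, such that the power is at most $\alpha+1/n$ whenever
$n\ge n_0$ and $\theta\le c\,\sigma(\lambda/\log n)^{1/2}$.
\end{itemize}
\end{thm}

Part (ii) covers the alternating design of \citet{li2023} and every other
balanced switchback, adaptive or not. It shows that some modelling assumption is
unavoidable if small quantile effects are to be detected from such data. If
$\sigma\asymp m^{-1/2}$ and $m\asymp n^{b}$ with $0<b<2$, the mixed design
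improves on both standard designs by a power of $n$. This range contains the
regime $1/2<b<3/2$ studied in that paper. For $m\asymp n$ the mixed design
detects effects of order $n^{-3/4}$, whereas the standard designs need at least
$n^{-1/2}$ and $(n\log n)^{-1/2}$.

Thirdly, we turn to constants. Call a law \emph{rank invariant} if $G_1$ is an
increasing function of $G_0$.

\begin{thm}\label{thm:local}
Let $\ell=1$, $\eta=0$ and $\alpha<1/2$. Let $n\to\infty$, $m\to\infty$ through
even values, $\sigma\to0$ and $n\sigma^2\to\infty$. Consider the benchmark with
$\delta=0$ and $\theta=\kappa[\sigma/\{n\varphi(q)\}]^{1/2}$, for a fixed
$\kappa>0$.
\begin{itemize}
\item[(i)] Suppose that each day's schedule is chosen before that day begins,
possibly using earlier days. Suppose that a test has size at most $\alpha+o(1)$
over the rank invariant null laws without carryover. Then its power is at most
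$\Phi(\kappa/2-z_\alpha)+o(1)$.
\item[(ii)] The smoothed test has size at most $\alpha+o(1)$, uniformly over all
null laws satisfying Assumption~\ref{a:memory}, for any bandwidths and any $u_n$
with $\sqrt n\,u_n\to\infty$. With $h=3\sigma/4$ and
$u_n=\sigma^{1/2}n^{-1/4}$, its power tends to $\Phi(\kappa/\sqrt V-z_\alpha)$,
where
\[
V=\frac{20+\sqrt{82}-13\sqrt2}{\sqrt{2\pi}}<4.26 .
\]
\end{itemize}
\end{thm}

We have $\sqrt V/2<1.032$. In this limit, assuming rank invariance and
optimizing over all designs in (i) could together reduce the detectable effect
by less than $3.2\%$. The bound in (i) is the same for all these designs for a
simple reason. Against the least favourable null constructed in the proof, a day
with treated share $p$ carries information proportional to $(p-1/2)^2$ in its
total and to $p(1-p)$ in its within-day contrast. The sum is always $1/4$.

Finally, the boundary carries over to several regions.

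\begin{thm}\label{thm:st}
Theorem~\ref{thm:main} holds in the setting of Section~\ref{sec:st}, with $K$
and $n_0$ depending also on $d_0$. In particular, if
$\sigma\asymp(mr)^{-1/2}$, $\delta\lesssim\sigma$ and $mr\lesssim n$, the
detection boundary is of order $n^{-1/2}(mr)^{-1/4}$.
\end{thm}

\section{Discussion}\label{sec:disc}

The unconditional dynamic QTE can be tested without an outcome model and without
a curse of horizon, provided that some days are run under a single policy. Those
days calibrate the switchback days.

The results have limits. They require independent days and a known bound on
carryover. The crossing test needs several links to cross the quantile, so it
will have little power in a two-week experiment, and we have not studied its
performance numerically. The lower bounds use null laws that vary on a fine
scale, and known smoothness could permit faster rates. Theorem~\ref{thm:local}
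places the optimal variance constant between $4$ and $4.26$ but does not
identify it. Its lower bound does not cover designs that adapt within a day,
although Theorem~\ref{thm:main} shows that such designs cannot improve the rate
of a level $\alpha$ test.

\appendix

\section{Regularity assumptions}\label{app:asmp}

The following conditions define $\mathcal A(\sigma,\delta)$. Recall that
$w=\sigma+\delta$.

\begin{asmp}\label{a:dens}
For $a=0,1$, $G_a$ has a density $f_a\le L$, and $f_a\ge1/L$ on
$[q_a-1,q_a+1]$.
\end{asmp}

\begin{asmp}\label{a:disp}
For $a=0,1$, the dispersion $S_a^2=N^{-1}\sum_v\{\bar Y_v(a)-G_a\}^2$ satisfies
$\E(S_a^2\mid G_a)\le N\sigma^2\{1+(G_a-q_a)^2\}$.
\end{asmp}

\begin{asmp}\label{a:weak}
We have $\E\{(G_1-G_0-\theta)^2\mid G_0\}\le L\delta^2\{1+(G_0-q_0)^2\}$, and
$|f_1(x+\theta)-f_0(x)|\le L\sqrt w$ whenever $|x-q_0|\le1$.
\end{asmp}

Assumption~\ref{a:dens} is the usual density condition for quantiles.
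Assumption~\ref{a:disp} holds with $\sigma\asymp N^{-1/2}$ when block averages
have bounded dispersion around the daily average. It involves no mixing
condition, and a known time-of-day profile may be subtracted from the outcomes
without changing $\theta$. Assumption~\ref{a:weak} says that the effect departs
only weakly from a constant shift. For example, it holds for
$G_1=(1+\delta)G_0$ if $f_0$ is bounded and Lipschitz and $L$ is large enough.
None of the assumptions requires $G_a$ to have a finite mean.

The benchmark satisfies all three. There $f_0(x)=f_1(x+\theta)=\varphi(x)$, and
$S_a^2$ is independent of $G_a$ with mean $(N-1)\sigma^2$. Also
$G_1-G_0-\theta=\delta\zeta$ and
$\E(\zeta^2\mid G_0)\le1+G_0^2/16\le(1+q^2)\{1+(G_0-q)^2\}$, while $1+q^2\le L$.

\section{Proofs of the theorems}

The letters $C$ and $c'$ denote positive constants that may change from line to
line. They depend only on the parameters allowed in the relevant statement, and
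never on the constants $K$, $c$ and $c_1$ that are being chosen. Four auxiliary
lemmas are proved at the end.

\begin{proof}[\bf Proof of Proposition~\ref{prop:tele}]
Define $\widetilde H_a$ on every day as the value that schedule $B$ would have
produced. The type of the day is independent of everything else. Adding the
expectations of the three lines of \eqref{eq:D} therefore gives
\begin{align*}
3\E D(x)={}&\prob(G_1>x)-\prob(G_0\ge x)
-\{\prob(H_1>x)-\prob(\widetilde H_1-\eta>x)\}\\
&-\{\prob(\widetilde H_0+\eta\ge x)-\prob(H_0\ge x)\}.
\end{align*}
We have $H_1-2\eta\le\widetilde H_1-\eta\le H_1$ and
$H_0\le\widetilde H_0+\eta\le H_0+2\eta$. Both terms in braces are thus
nonnegative, and they vanish if $\eta=0$. If $\eta>0$, the term $\sqrt\eta\,\xi$
gives $H_a$ a density bounded by $1/(2\sqrt\eta)$, so each is at most
$\sqrt\eta$. Finally, $q_1\le q_0$ implies
$\prob(G_1>q_0)\le1-\tau\le\prob(G_0\ge q_0)$, and hence $\E D(q_0)\le0$.
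\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Part (i) follows from Proposition~\ref{prop:tele}. For part (ii) we show that
few links come near any given level. For part (iii) we construct null laws whose
quantiles agree at one of many possible locations, and show that their mixture
is close to the benchmark.

We first record three facts. Since $w\le1$ and
$1\le\Lambda\le\log\{e+\min(1/w,\sqrt n)\}$,
\begin{equation}\label{eq:facts}
\rho_n\le Cn^{-1/2},\qquad \rho_n\le2\Lambda(w+1/n),\qquad
\frac{n^{-1/2}}{w+1/n}=e^\Lambda-e .
\end{equation}

\medskip\noindent\emph{Part (i).}
We have $F_0(q_0-)\le\tau\le F_0(q_0)$. Hoeffding's inequality, applied given
the types of the days, yields $\prob(q_0\notin I)\le\alpha/2$. The variables
$D_i(q_0)$ are i.i.d.\ with values in $\{-1,0,1\}$. Under $H_0$,
Proposition~\ref{prop:tele} shows that $n_+(q_0)$, given $n_+(q_0)+n_-(q_0)$, is
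binomial with success probability at most $1/2$. Thus
$\prob\{p(q_0)\le\alpha/2\}\le\alpha/2$. Rejection implies that $q_0\notin I$ or
$p(q_0)\le\alpha/2$.

\medskip\noindent\emph{Part (ii).}
Put $\theta'=\min(\theta,1/2)$. We choose $n_0$ after $K$, so by
\eqref{eq:facts} we may assume that $\theta'\ge K\rho_n$.

\emph{Step 1: the position of $I$.} We have $n_c\ge n/4$ with probability
tending to one. The inequality \eqref{eq:dkw} and the lower bound on $f_0$ then
give a constant $C_1$ such that, for $n\ge n_0$,
\[
I\subseteq J=[q_0-C_1n^{-1/2},\ q_0+C_1n^{-1/2}]\subseteq[q_0-\tfrac12,q_0+\tfrac12]
\]
with probability at least $1-\beta/2$.

\emph{Step 2: the mean.} For $x\in J$, the interval
$[x+\theta-\theta',x+\theta]$ lies in $[q_1-1,q_1+1]$. Hence
$F_1(x+\theta)-F_1(x)\ge\theta'/L$. The function $F_1(x+\theta)-F_0(x)$ vanishes
at $q_0$, so by Assumption~\ref{a:weak} it is at most $C_1L(w/n)^{1/2}$ on $J$.
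Proposition~\ref{prop:tele} gives, for $K$ large,
\begin{equation}\label{eq:mean}
3\E D(x)\ge\theta'/L-C_1L(w/n)^{1/2}-2/n\ge\theta'/(2L),\qquad x\in J .
\end{equation}

\emph{Step 3: few links come near a given level.} Let $b=w+1/n+\theta'$. By
\eqref{eq:facts}, $J$ is the union of $M\le Ce^\Lambda$ intervals $J_k$ of
length at most $b$. Pick $x_k\in J_k$. Suppose that $D(x)\ne0$ for some
$x\in J_k$. Then $x$ is within $2\eta$ of one of the three segments joining
$H_0$ to $G_0$, $G_0$ to $G_1$, and $G_1$ to $H_1$. Since $\eta\le b$, at least
one of the inequalities
\begin{gather*}
|G_0-x_k|\le|H_0-G_0|+3b,\qquad |G_0-x_k|\le|G_1-G_0|+3b,\\
|G_1-x_k|\le|H_1-G_1|+3b
\end{gather*}
holds. Call the day \emph{active} for $J_k$ if one of them holds.

If $\theta\le1/2$, then $|x_k-q_a|\le1$ for $a=0,1$. By Lemma~\ref{lem:proxy}
and Assumptions~\ref{a:disp} and \ref{a:weak}, each right-hand side has
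conditional second moment at most $Cb^2\{1+(G_a-q_a)^2\}$, given the variable
$G_a$ on its left. Lemma~\ref{lem:cross} shows that a day is active with
probability at most $Cb$. If $\theta>1/2$ the same bound is trivial.

\emph{Step 4: concentration.} On $J_k$, $D(x)$ is a signed sum of six terms. Each
is the indicator that the day is active and of a given type, multiplied by one
of the indicators in \eqref{eq:D}. Apply Lemma~\ref{lem:dkw} to each term and
each $k$, with $y=\log(48M/\beta)\le C\Lambda$. Together with \eqref{eq:mean},
this shows that with probability at least $1-\beta/2$, for all $x\in J$,
\[
n_+(x)-n_-(x)\ge\frac{n\theta'}{6L}-C(\sqrt{nb\Lambda}+\Lambda),\qquad
n_+(x)+n_-(x)\le C(nb+\Lambda).
\]
When $n_+>n_-$, Hoeffding's inequality gives
$p(x)\le\exp[-(n_+-n_-)^2/\{2(n_++n_-)\}]$. Therefore $p(x)\le\alpha/2$ on $J$
as soon as $n\theta'$ exceeds a sufficiently large multiple of
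$\sqrt{nb\Lambda}+\Lambda$. Since $n\theta'\ge K(\sqrt{nw\Lambda}+\Lambda)$,
\[
\sqrt{nb\Lambda}+\Lambda\le\sqrt{nw\Lambda}+2\Lambda+\sqrt{n\theta'\Lambda}
\le(2K^{-1}+K^{-1/2})\,n\theta' .
\]
Taking $K$ large and using Step 1 proves (ii).

\medskip\noindent\emph{Part (iii).}
Here $C$ and $c'$ depend only on $\tau$. By Lemma~\ref{lem:swap} we may replace
the benchmark by the law $P'$ defined there. Probabilities and expectations
below refer to $P'$. We take $c\le1$ small enough that $\theta\le1$.

Put $s^2=\delta^2+2\sigma^2$, so that $w^2/2\le s^2\le\min(2w^2,3/4)$. The pair
$(G_0,G_1-\theta)$ is standard bivariate normal with correlation $1-s^2/2>0$.
Hence
\[
\Delta=G_1-G_0\sim N(\theta,s^2),\qquad O=(G_0+G_1)/2\sim N(\theta/2,1-s^2/4)
\]
are independent.

\emph{Step 1: null laws.} For $|x-q|\le1$ define
\[
U_x=\{G_0\le x<G_1\},\quad E_x^-=\{G_0\le x,\,G_1\le x\},\quad
E_x^+=\{G_0>x,\,G_1>x\}.
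\]
Let $\pi_x=\prob(U_x)$ and $d_x=\Phi(x)-\Phi(x-\theta)\in(0,\theta]$. Then
$\pi_x-d_x=\prob(G_1\le x<G_0)>0$. The event $U_x$ equals
$\{x-\Delta/2<O\le x+\Delta/2\}$, and $\Delta\ge\theta+s$ with probability
$1-\Phi(1)$. It follows that $\pi_x\ge c'(w+\theta)$. Because the correlation is
positive, $\prob(E_x^\pm)$ is at least the product of the two marginal
probabilities, and so at least $c'$. Set
\[
u_x=-\frac{d_x}{\pi_x}\ind_{U_x},\qquad
v_x=\frac{\tau-\Phi(x-\theta)}{\prob(E_x^-)}\ind_{E_x^-}
+\frac{\Phi(x)-\tau}{\prob(E_x^+)}\ind_{E_x^+},\qquad h_x=u_x+v_x .
\]
Then $\E h_x=0$ and $|v_x|\le C(|x-q|+\theta)$. If $|x-q|+\theta$ is small, we
have $1+h_x>0$, and $dP_x=(1+h_x)\,dP'$ defines a law without carryover. Under
this law,
\begin{align*}
P_x(G_0\le x)&=\Phi(x)-d_x+\tau-\Phi(x-\theta)=\tau,\\
P_x(G_1\le x)&=\Phi(x-\theta)+\tau-\Phi(x-\theta)=\tau .
\end{align*}
Both marginal densities are positive, so $q_0=q_1=x$ and $P_x$ satisfies $H_0$.

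\emph{Step 2: inner products.} For a small constant $c_1$, let
\[
g=\theta+s\Lambda,\qquad M=1+\lfloor c_1n^{-1/2}/g\rfloor,\qquad
x_j=q+(j-1)g\quad(1\le j\le M).
\]
By \eqref{eq:facts}, $|x_j-q|+\theta\le C(c_1+c)n^{-1/2}$, so Step 1 applies to
each $x_j$. Also $g\le C\Lambda(w+1/n)$, which gives
\[
M\ge\max\{1,\ c'c_1(e^\Lambda-e)/\Lambda\}\ge c_2e^{\Lambda/2}
\]
for some $c_2>0$ depending only on $c_1$ and $\tau$.

Since $\theta\le2c\max\{(w\Lambda/n)^{1/2},\Lambda/n\}$, we have
$n\theta^2/(w+\theta)\le4c\Lambda$. Thus
\[
n\E u_{x_j}^2=nd_{x_j}^2/\pi_{x_j}\le Cc\Lambda .
\]
For $x=x_j<y=x_k$ we have $U_x\cap U_y=\{y-\Delta/2<O\le x+\Delta/2\}$. The
density of $O$ is at most one. With $Z$ standard normal,
\[
\prob(U_x\cap U_y)\le\E(\Delta-g)_+=s\,\E(Z-\Lambda)_+\le s/\Lambda,
\]
and therefore
\[
n\E u_xu_y\le\frac{Cn\theta^2}{(w+\theta)^2}\,\frac{w}{\Lambda}\le Cc .
\]
Finally, $\E|u_x|\le\theta$ and the bound on $v_x$ give, for all $j$ and $k$,
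\[
n\E h_{x_j}h_{x_k}\le n\E u_{x_j}u_{x_k}+C(c_1+c)^2 .
\]

\emph{Step 3: the mixture.} Let $Q=M^{-1}\sum_jP_{x_j}^{\otimes n}$. Then
\begin{align*}
1+\chi^2(Q,P'^{\otimes n})&=\frac1{M^2}\sum_{j,k}(1+\E h_{x_j}h_{x_k})^n\\
&\le e^{C(c_1+c)^2}\Big\{e^{Cc}+\frac{e^{Cc\Lambda}-1}{c_2e^{\Lambda/2}}\Big\}.
\end{align*}
If $Cc\le1/4$, the last fraction is at most $Cc\Lambda e^{-\Lambda/4}/c_2$,
which tends to zero with $c$ uniformly in $\Lambda$. Choosing first $c_1$ and
then $c$, we can make the total variation distance between $Q$ and
$P'^{\otimes n}$ at most $\gamma$. Under any design, the data are a function of
the potential outcomes and the seed. A level $\alpha$ test rejects with
probability at most $\alpha$ under $Q$, and hence with probability at most
$\alpha+\gamma$ under $P'$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:standard}]
For part (i), compare the benchmark with its version for $\theta=0$, which
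satisfies $H_0$. On a day with constant policy $a$, the observed average is
$N(\theta a,1)$. The deviations from the average are independent of it, with a
law free of $\theta$. By the chain rule, the Kullback--Leibler divergence
between the two laws of the data is at most $n\theta^2/2$. Pinsker's inequality
gives the claim.

For part (ii), we again use $P'$ from Lemma~\ref{lem:swap}. Let
$\varphi_0=\varphi(|q|+1)$ and $\omega^2=4\log n/(\lambda\sigma^2)$. Then
$\omega\ge4\sqrt{\log n}$. Take $c=\varphi_0/18$, so that
$\theta\le\varphi_0/(9\omega)$. Define $dP''=(1+k)\,dP'$, where
\[
k=-\tfrac13[\sin\{\omega(G_1-q)\}-\mu],\qquad
\mu=\E\sin\{\omega(G_1-q)\},\qquad|\mu|\le e^{-\omega^2/2}.
\]
Since $|k|\le2/3$ and $\E k=0$, this is a probability law, and it has no
carryover.

We first show that $P''$ satisfies $H_0$. Two integrations by parts give
\[
-\int_{-\infty}^q\sin\{\omega(y-q)\}\varphi(y-\theta)\,dy
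=\varphi(q-\theta)/\omega+O(\omega^{-2}).
\]
Let $x=q-\varphi_0/(9\omega)$. The density of $G_1$ under $P''$ is at most one,
so
\[
P''(G_1\le x)\ge\tau-\theta+\frac{\varphi_0}{3\omega}-\frac{\varphi_0}{9\omega}
-\frac C{\omega^2}\ge\tau
\]
for $n\ge n_0$. The correlation of $G_0$ and $G_1$ under $P'$ is
$\varrho=1-\sigma^2\ge3/4$, and
\[
\E[\sin\{\omega(G_1-q)\}\mid G_0]
=e^{-\omega^2(1-\varrho^2)/2}\sin\{\omega(\varrho G_0+\theta-q)\}.
\]
The exponential factor is at most $n^{-2}$, because $1-\varrho^2\ge\sigma^2$.
One integration by parts now gives
\[
P''(G_0\le x)\le\Phi(x)+\frac{C}{n^2\omega}+\frac C{\omega^2}
\le\tau-\frac{\varphi_0^2}{9\omega}+\frac{C}{n^2\omega}+\frac C{\omega^2}<\tau
\]
for $n\ge n_0$. Thus $q_1\le x<q_0$ under $P''$.

Next we compare the laws of the data. Let $\mathcal G$ be generated by the seed,
the $X_i$ and the noise variables that the design actually uses. The data are
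$\mathcal G$-measurable. On each day, at least $\lambda m$ of the variables
$\varepsilon_{i,t}(1)$ are unused. By Lemma~\ref{lem:swap}, under $P'$ and given
$\mathcal G$, the averages $G_{i,1}$ are independent normal variables with
variances at least $\lambda\sigma^2$. Hence
\[
|\E(k_i\mid\mathcal G)|\le\tfrac13\big(e^{-\lambda\sigma^2\omega^2/2}
+e^{-\omega^2/2}\big)\le n^{-2}.
\]
The likelihood ratio on $\mathcal G$ is $\prod_i\{1+\E(k_i\mid\mathcal G)\}$,
which is at least $1-1/n$. The total variation distance between the laws of the
data is therefore at most $1/n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
The assumptions imply $\theta/\sigma\to0$ and $n\sigma/\log n\to\infty$.
Constants may now depend on $\kappa$.

\medskip\noindent\emph{Part (i).}
Write the benchmark as $G+R_t+\theta a_t$. Here $G\sim N(0,1)$, and
$R_t=\varepsilon_t-\bar\varepsilon$ is independent of $G$. Let
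$g(x)=e^{-|x-q|/\sigma}$ and consider the law
\begin{equation}\label{eq:lfnull}
Y_t^*(\bar a_t)=G+R_t+\theta a_t-\theta g(G)(a_t-\tfrac12).
\end{equation}
Its daily averages are $G+\theta g(G)/2$ and $G+\theta-\theta g(G)/2$. For
$\theta<2\sigma$ both are strictly increasing in $G$, and they agree at $G=q$.
So \eqref{eq:lfnull} is a rank invariant null law without carryover.

Condition on the seed and on earlier days. The schedule $(a_t)$ is then fixed.
Let $p$ be its treated share and $u=p-1/2$, and subtract $\theta a_t$ from the
outcomes. Under the benchmark, their average and their deviations from it are
$G$ and $R_t$. Under \eqref{eq:lfnull} they are
\[
\psi(G)=G-u\theta g(G)\qquad\text{and}\qquad R_t-\theta g(G)(a_t-p).
\]
The map $\psi$ is an increasing bijection. The vector $(R_t)$ is an isotropic
normal vector on the hyperplane of zero sums, with variance $m\sigma^2$ in each
direction. The standardized length of its shift is therefore
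$\mu=\theta g(G)\{p(1-p)\}^{1/2}/\sigma$. Under \eqref{eq:lfnull}, the day's log
likelihood ratio of \eqref{eq:lfnull} to the benchmark is
\[
\tfrac12\{\psi(G)^2-G^2\}-\log\psi'(G)+\mu Z+\tfrac12\mu^2,
\]
where $Z$ is standard normal and independent of $G$.

Write $g$ and $g'$ for $g(G)$ and $g'(G)$. Almost surely $|g'|=g/\sigma$, and
$u^2+p(1-p)=1/4$. Consequently
\[
u^2\theta^2g'^2+\mu^2=\frac{\theta^2g^2}{4\sigma^2}
\qquad\text{for every schedule.}
\]
Expanding the logarithm, the day's log likelihood ratio is
\[
\chi+\frac{\theta^2g^2}{8\sigma^2}
+O\Big(\theta^2g^2+\frac{\theta^3g^3}{\sigma^3}\Big),
\qquad \chi=u\theta(g'-Gg)+\mu Z,
\]
uniformly in the schedule. Gaussian integration by parts gives $\E(g'-Gg)=0$ and
$\E(g'-Gg)^2=\E g'^2+\E g^2$. Also $\E g^2=\sigma\varphi(q)\{1+o(1)\}$. Hence,
uniformly in the schedule,
\[
\E\chi=0,\qquad n\E\chi^2\to\kappa^2/4,\qquad
n\E|\chi|^3\le Cn\theta^3/\sigma^2=O(\theta/\sigma)\to0 .
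\]
The martingale central limit theorem, in its Lyapunov form, shows that
$\sum_i\chi_i$ converges in law to $N(0,\kappa^2/4)$. The sum of the i.i.d.\
terms $\theta^2g^2/(8\sigma^2)$ has mean tending to $\kappa^2/8$ and variance
$O\{1/(n\sigma)\}$. The remainders have total expected size
$O(\sigma^2+\theta/\sigma)$.

The log likelihood ratio of the benchmark to \eqref{eq:lfnull} thus converges to
$N(-\kappa^2/8,\kappa^2/4)$ under \eqref{eq:lfnull}. By Le Cam's lemmas it
converges to $N(\kappa^2/8,\kappa^2/4)$ under the benchmark. The
Neyman--Pearson lemma bounds the limiting power by $\Phi(\kappa/2-z_\alpha)$.

\medskip\noindent\emph{Part (ii).}
\emph{Step 1: size.} We have $|T(x)|\le4$. As in Proposition~\ref{prop:tele},
$\E T(x)=\prob(G_1>x)-\prob(G_0\ge x)$. Take any sequence of null laws. Then
$\E T(q_0)\le0$, and $\prob\{q_0\in I(u_n)\}\to1$ by Hoeffding's inequality. It
suffices to bound the probability that the inequality in \eqref{eq:smooth} holds
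at $q_0$.

After passing to a subsequence, $v_n=n\Var T(q_0)$ is bounded or tends to
infinity. In the first case the probability tends to zero, by Chebyshev's
inequality and the term $\log n$. In the second case the centred sum divided by
$\sqrt{v_n}$ is asymptotically standard normal, since $T$ is bounded. Moreover,
$\sum_iT_i(q_0)^2/\{n\E T(q_0)^2\}\to1$ in probability, and
$n\E T(q_0)^2\ge v_n$. The probability is then at most $\alpha+o(1)$.

\emph{Step 2: the variance at the benchmark.} Let
$\sigma Z=m^{-1}\sum_t(2B_t-1)\varepsilon_t$. Given $B$, the variable $Z$ is
standard normal and independent of $G_0$, and
\[
H_0=G_0-\sigma Z+h\xi,\qquad H_1=G_0+\theta+\sigma Z+h\xi,\qquad
G_1=G_0+\theta .
\]
Given the type of the day, $D(q)=\ind\{G_0+b_1>q\}-\ind\{G_0+b_0>q\}$ almost
surely, for offsets $b_0,b_1$ with second moments $O(\sigma^2)$. The second
moment of the averaged $D(q)$ is $\E\{D(q)D'(q)\}$, where $D'$ uses an
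independent copy of the variables that are averaged out. The four offsets are
jointly independent of $G_0$. We use the identity
\begin{multline*}
\int(\ind\{b_1>y\}-\ind\{b_0>y\})(\ind\{b_1'>y\}-\ind\{b_0'>y\})\,dy\\
=\tfrac12\big(|b_1-b_0'|+|b_1'-b_0|-|b_1-b_1'|-|b_0-b_0'|\big).
\end{multline*}
Since $\varphi$ is Lipschitz, $\E\{D(q)D'(q)\}$ equals $\varphi(q)$ times the
mean of the right-hand side, up to $O(\sigma^2)$. Setting $\theta=0$ in the
offsets changes this by $o(\sigma)$.

On a switchback day only $\xi$ is redrawn, and the mean is
$\sqrt{2/\pi}\,\{(4\sigma^2+2h^2)^{1/2}-\sqrt2h\}$. On the other days $B$ is
redrawn too. Given $B$ and $B'$, the correlation of $Z$ and $Z'$ is
$m^{-1}\sum_t(2B_t-1)(2B_t'-1)$, which tends to zero in probability. The mean is
then $\sqrt{2/\pi}\,(1-2^{-1/2})(\sigma^2+h^2)^{1/2}+o(\sigma)$. These two cases
enter $\E T(q)^2$ with weights $2$ and $8$. With $h=3\sigma/4$ we obtain
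\[
\frac{\E T(q)^2}{\sigma\varphi(q)}\to
\sqrt{\frac2\pi}\Big\{\frac{\sqrt{82}-3\sqrt2}{2}+10-5\sqrt2\Big\}=V .
\]

\emph{Step 3: uniformity in $x$.} We have $n^{-1/2}\ll u_n\ll\sigma$. By
\eqref{eq:dkw}, with probability tending to one the nonempty set $I(u_n)$ lies
in $J=[q-Cu_n,q+Cu_n]$. Each indicator in \eqref{eq:D} is constant on $J$ unless
its variable falls in $J$, which has probability $O(u_n)$. Therefore
\[
\E\sup_{x\in J}\Big|\sum_i\{T_i(x)^2-T_i(q)^2\}\Big|\le Cnu_n=o(n\sigma).
\]
Since $T$ is a conditional expectation of $2D$ or $4D$, Jensen's inequality and
Lemma~\ref{lem:dkw} give
\[
\E\sup_{x\in J}\Big|\sum_i\big[T_i(x)-T_i(q)-\E\{T(x)-T(q)\}\big]\Big|
\le C(\sqrt{nu_n}+1)=o(\sqrt{n\sigma}).
\]
Uniformly on $J$,
\[
n\E T(x)=n\{\Phi(x)-\Phi(x-\theta)\}=\kappa\{n\sigma\varphi(q)\}^{1/2}\{1+o(1)\}.
\]
The central limit theorem and the law of large numbers apply at $q$ as in
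Step~1. Hence $\sum_iT_i(x)/\{\sum_iT_i(x)^2+\log n\}^{1/2}$ differs by
$o_p(1)$, uniformly on $J$, from its value at $q$. That value converges in law
to $N(\kappa/\sqrt V,1)$, which gives the stated power.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:st}]
The proofs of Proposition~\ref{prop:tele} and Theorem~\ref{thm:main}(i)--(ii) use
the block structure only through $|\widetilde H_a-H_a|\le\eta$ and
Lemma~\ref{lem:proxy}. The first still holds, and the lemma applies with
$d=2(d_0+1)$. For the lower bound, order the regions arbitrarily within each
interval. A spatiotemporal design is then a particular temporal design with $mr$
intervals. In the null laws of Theorem~\ref{thm:main}(iii), each outcome depends
only on its own treatment. These laws therefore satisfy the spatiotemporal form
of Assumption~\ref{a:memory}, and the same bound applies.
\end{proof}

\begin{lemma}\label{lem:proxy}
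Suppose that $|\mathcal N_v|\le d$ for all $v$, and that each index belongs to
at most $d$ of the sets $\mathcal N_v$. Given the potential outcomes,
$(H_a-G_a)^2$ has mean at most $C_dS_a^2/N+\eta$, where $C_d$ depends only on
$d$. In Section~\ref{sec:design} we may take $d=2$.
\end{lemma}

\begin{proof}
The term $\sqrt\eta\,\xi$ is centred and independent of the rest, and
contributes at most $\eta$. Let $y_v=\bar Y_v(a)-G_a$, so that $\sum_vy_v=0$ and
$\sum_vy_v^2=NS_a^2$. It remains to bound the second moment of
$R=\sum_vW_v^ay_v/\sum_vW_v^a$. Put $A=d^22^d$. If $N<16A$, then
$R^2\le\max_vy_v^2\le(16A)^2S_a^2/N$.

If $N\ge16A$, first let $B$ be uniform on $\{0,1\}^N$. Each $W_v^a$ has mean one
and variance at most $2^d$, and is correlated with at most $d^2$ of the weights.
Hence $\Var(\sum_vW_v^ab_v)\le A\sum_vb_v^2$ for any numbers $b_v$. With
$b_v=1$, Chebyshev's inequality gives $\prob(B\notin\mathcal B)\le8A/N\le1/2$.
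With $b_v=y_v$ we conclude that
$\E(R^2\mid B\in\mathcal B)\le2(2/N)^2ANS_a^2=8AS_a^2/N$.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $G$ have a density bounded by $L$, and suppose that
$\E(Z^2\mid G)\le v^2\{1+(G-x_0)^2\}$. If $|x-x_0|\le1$, then
$\prob(|G-x|\le|Z|)\le(7L+2)v$.
\end{lemma}

\begin{proof}
We may assume $v\le1$. Since $1+(G-x_0)^2\le3+2(G-x)^2$, the conditional Markov
inequality bounds the probability by
\[
\E\min\{1,3v^2/(G-x)^2\}+2v^2\le4\sqrt3\,Lv+2v^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dkw}
Let $(E_i,Z_i)$, $1\le i\le n$, be i.i.d., with $E_i\in\{0,1\}$ and
$\E E_i\le p$. For $y\ge1$, with probability at least $1-4e^{-y}$, we have
$\sum_iE_i\le C(np+y)$ and
\[
\sup_x\Big|\sum_iE_i\ind\{Z_i>x\}-n\prob(E_1=1,Z_1>x)\Big|\le C(\sqrt{npy}+y).
\]
The supremum has mean at most $C(\sqrt{np}+1)$. The constant $C$ is absolute,
and the same bounds hold with $\ge$ in place of $>$.
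\end{lemma}

\begin{proof}
Let $\nu=\sum_iE_i$. Bernstein's inequality gives
$|\nu-\E\nu|\le\sqrt{2npy}+y$ with probability at least $1-2e^{-y}$. For the
empirical distribution function $\widehat F$ of $k$ i.i.d.\ draws from any $F$,
the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that
\begin{equation}\label{eq:dkw}
\prob\Big(\sup_x|\widehat F(x)-F(x)|>u\Big)\le2e^{-2ku^2}.
\end{equation}
Apply it, given the $E_i$, to the $\nu$ variables $Z_i$ with $E_i=1$. With
probability at least $1-2e^{-y}$, the sum $\sum_iE_i\ind\{Z_i>x\}$ is within
$(\nu y/2)^{1/2}$ of $\nu\,\prob(Z_1>x\mid E_1=1)$ for all $x$. The two bounds
together give the tail estimate, and integration gives the bound on the mean.
Left limits in $x$ give the version with $\ge$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $P'$ be obtained from \eqref{eq:bench} by replacing $\varepsilon_t$ with
$\varepsilon_t(a_t)$, where all $\varepsilon_t(0)$ and $\varepsilon_t(1)$ are
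independent $N(0,m\sigma^2)$ variables. Under any design, the used variables
$\varepsilon_{i,t}(A_{i,t})$ and the unused variables
$\varepsilon_{i,t}(1-A_{i,t})$ are all i.i.d., and independent of the seed and
the $(X_i,\zeta_i)$. The seed and the data have the same joint law under $P'$ as
under the benchmark.
\end{lemma}

\begin{proof}
Condition on the seed, all $(X_i,\zeta_i)$ and all noise pairs before $(i,t)$.
Then $A_{i,t}$ is fixed. The pair
$(\varepsilon_{i,t}(0),\varepsilon_{i,t}(1))$ keeps its law, which is invariant
under exchanging its coordinates. Induction over $(i,t)$ proves the first claim.
Under both laws, the data are the same function of the seed, the
$(X_i,\zeta_i)$ and the used noise variables. This proves the second claim.
\end{proof}

\end{document}
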